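\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\prf}[1]{\noindent{\bf Proof} \, #1 \hfill $\blacksquare$ \medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{{\bf E}\left[#1\right]}
\newcommand{\ra}{\rightarrow}
\newcommand{\sm}{\setminus}
\newcommand{\bS}{{\bf S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{\LARGE \bf On Base Station Localization with Heterogeneous Sensors:
Sharp Signal-to-Noise Thresholds for Determinant Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Kalman filter at a base station collects measurements over links
that drop packets independently.  We ask when the station belongs at a
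sensor, allowing any number of different sensors and any horizon.
Performance is measured by the power mean, of order $s \geq 0$, of the
determinant of the error covariance of the state trajectory.  We prove
that this mean is log-concave in the logarithms of the arrival
probabilities, provided that the signal-to-noise ratio of each packet
is at most an explicit constant $\rho_s$.  The constant is the golden
ratio for the expected log determinant, and $1$ for the expected
determinant.  Under this bound, if arrival probabilities are
nonincreasing and log-convex in distance, then some sensor is an
optimal location on a line, and some vertex is optimal on a graph.  For
every $s$, these conclusions become false if $\rho_s$ is increased.
For the mean square error, we give collinear networks with arbitrarily
small signal-to-noise ratios in which every sensor location is far from
optimal.  This disproves an extension suggested by Topcu, Hsu, and
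Poolla.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

Wireless sensor networks make it possible to monitor a process with
many inexpensive devices in place of a few precise ones.  In such a
network, different nodes typically measure different quantities, each
reading is noisy, and accuracy comes from fusing many readings at a
base station.

Some of these readings never arrive.  The effect of packet losses on
the Kalman filter has been studied for one link \cite{Sinopoli}, for
several links \cite{Liu,Marelli}, and in the presence of relays
\cite{Leong}.  The loss rates, however, are partly a matter of design,
because they depend on where the base station is installed.  Moving the
station improves some links at the expense of others.  A related
placement question for controllers is treated in \cite{Kumar}.

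For estimation, the question was posed by Topcu, Hsu, and Poolla
\cite{THP}.  They considered two sensors with a common output matrix
(and either a common noise covariance or a scalar output), and an
arrival probability that is convex and decreasing in distance.  They
found that the expected error covariance after one step is concave in
the position of the station, so that it is smallest at a sensor.  On
the basis of simulations, they suggested that concavity between
adjacent sensors persists for any number of collinear sensors with
different output matrices and noise covariances.

In this paper, we show that this suggestion is false for the covariance
itself, and we find the exact range of signal-to-noise ratios in which
it holds for the determinant.  Let $\Delta$ be the normalized
determinant of the error covariance of the state trajectory.  Our cost
is $s^{-1} \log \E{\Delta^s}$ for $s > 0$, and $\E{\log \Delta}$ for
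$s = 0$.  Suppose that losses are independent and that the
signal-to-noise ratio of each packet, computed from the prior, is at
most $\rho$.  Our main result (Theorems \ref{thm:main} and
\ref{thm:sharp}) is that the cost is concave in the logarithms of the
arrival probabilities, for all such networks, \emph{if and only if}
$\rho \leq \rho_s$.  Some values of the threshold are as follows.
\[
\begin{array}{|c|c|c|} \hline
s & \mbox{Quantity minimized} & \rho_s \\ \hline
0 & \mbox{expected entropy of the error} & (1 + \sqrt{5})/2 \\ \hline
1/2 & \mbox{expected volume of a confidence ellipsoid} & \approx 1.22 \\ \hline
1 & \mbox{expected determinant} & 1 \\ \hline
s > 1 & \mbox{higher moments of the determinant} & 2/(1 + s) \\ \hline
\end{array}
\]
The threshold does not depend on the number of sensors, the dimensions,
the dynamics, or the horizon.  It limits each packet separately, so the
network as a whole may be arbitrarily accurate.

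Up to the threshold, and for arrival probabilities that are
nonincreasing and log-convex in distance (such as the model $e^{-d}$
used in the examples of \cite{THP}), it follows that a sensor is
optimal on a line and a vertex is optimal on a graph.  We also obtain a
steady state version for stable plants, which for $s = 0$ extends to
observable plants with no modes on the unit circle, and a planar
version for power law links.  These results concern determinants.  They
give the covariance criterion of \cite{THP} only in special cases, such
as one step with a common scalar output.  Proposition \ref{prop:other}
shows that, for general sensors, the determinant cannot be replaced by
the trace or the largest eigenvalue, and that piecewise concavity
requires log-convex links.

Optimality of vertices is a classical theme of location theory.  It
goes back to Hakimi \cite{Hakimi} for weighted sums of distances and to
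Levy \cite{Levy} for sums of concave functions of distances, and it can
fail when the demands interact \cite{Berman}.  Our sensors interact
through the filter.  The log determinant is a standard criterion in
sensor selection \cite{Joshi}, and its trajectory form is known to be
supermodular in the set of measurements \cite{Tzoumas}.
Supermodularity gives the signs of the mixed derivatives of the
expected cost, whereas concavity requires a sharp bound on their size.
If each random arrival is replaced by its mean, concavity in
logarithmic variables is a familiar consequence of the Cauchy--Binet
formula (see, e.g., \cite{Gurvits}) and holds at every noise level.
The threshold is therefore caused by the randomness of the losses.  To
handle this randomness for $s > 0$, we use a theorem on log-concave
polynomials due to Anari, Liu, Oveis Gharan, and Vinzant \cite{ALOV}
and to Br\"and\'en and Huh \cite{BH}.

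Section \ref{sec:prelim} recalls the filter and that theorem.  In
Section \ref{sec:placement} we formulate the problem and prove the main
results.  Other criteria, the steady state, the plane, and high
signal-to-noise ratios are taken up in Section \ref{sec:general}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\label{sec:prelim}

\subsection{Kalman Filtering with Packet Losses}

A process with state $x_k \in \R^n$ is observed by $N$ sensors:
\[
x_{k+1} = A x_k + w_k, \qquad
y_k^i = C_i x_k + v_k^i, \quad i = 1, \dots, N.
\]
The vectors $x_0$, $w_k$, and $v_k^i$ are independent and Gaussian,
with zero mean and positive definite covariances $P_0$, $Q$, and $R_i$.
The outputs may have different dimensions.  Except in Section
\ref{sec:steady}, the matrices may also depend on $k$.  We write $M^*$
for the conjugate transpose and $\preceq$ for the Loewner order, and we
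put $H_i = C_i^* R_i^{-1} C_i$.

Each $y_k^i$ is sent as one packet.  Let $\omega_k$ be the set of
sensors whose packets arrive at time $k$.  These sets are independent
of the state and the noises, and they are known at the base station.
The error covariances of the Kalman filter then satisfy
\[
P_{k|k} = \Big( P_k^{-1} + \sum_{i \in \omega_k} H_i \Big)^{-1},
\qquad P_{k+1} = A P_{k|k} A^* + Q.
\]

Fix a horizon $T \geq 1$, and let $V = \{0, \dots, T-1\} \times \{1,
\dots, N\}$ be the set of packets.  Let $G$ be the joint covariance of
the vectors $R_i^{-1/2} C_i x_k$, $(k,i) \in V$.  It has one block row
for each packet.  For $S \subseteq V$, let $G_S$ be the corresponding
principal submatrix and $y_S$ the corresponding measurements.  When $S$
is the set of packets received, define
\begin{equation}
\label{eq:Delta}
\Delta(S)
= \frac{\det \Cov(x_0, \dots, x_{T-1} \,|\, y_S)}
       {\det \Cov(x_0, \dots, x_{T-1})}
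= \prod_{k=0}^{T-1} \frac{\det P_{k|k}}{\det P_k}
= \frac{1}{\det (I + G_S)}.
\end{equation}
The three expressions agree because each equals $e^{-2 \mathcal{I}}$,
where $\mathcal{I}$ is the mutual information between the trajectory
and $y_S$.  Note that $\Delta(\emptyset) = 1$ and that $\Delta$ does
not increase when $S$ is enlarged.

\subsection{Log-concave Polynomials}

We use the following special case of \cite[Lemma 2.1 and Theorem
3.2]{ALOV}.  See also \cite{BH}, where these polynomials are called
Lorentzian.

\begin{proposition}[\cite{ALOV,BH}]
\label{prop:lorentz}
Let $p$ be a homogeneous polynomial of degree $m \geq 2$ in which every
monomial of degree $m$ has a positive coefficient.  Suppose that each
partial derivative of $p$ of order $m - 2$ is a quadratic form that is
negative semi-definite on some hyperplane through the origin.  Then $p$
is log-concave on the nonnegative orthant.
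\end{proposition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Base Station Placement}
\label{sec:placement}

\subsection{Problem Formulation}

Packets arrive independently of one another, and those of sensor $i$
arrive with probability $\lambda_i = e^{-\ell_i} \in (0,1]$.  If this
sensor is at distance $d_i$ from the station, then $\lambda_i =
f_i(d_i)$, where $f_i : [0,\infty) \ra (0,1]$ is nonincreasing.  Let
$\bS$ be the random set of packets received.  We wish to choose the
location that minimizes
\begin{equation}
\label{eq:cost}
J_{s,T} = \frac{1}{s} \log \E{\Delta(\bS)^s} \quad (s > 0),
\qquad J_{0,T} = \E{\log \Delta(\bS)}.
\end{equation}
Larger values of $s$ give more weight to unlucky arrival patterns.  We
regard the cost as a function of either the location or the vector
$\ell$.

The \emph{signal-to-noise ratio} of the network is that of its
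strongest packet,
\[
\rho = \max_{(k,i) \in V} \ \tr \big( R_i^{-1} C_i \Sigma_k C_i^* \big),
\qquad \Sigma_k = \Cov(x_k).
\]
Equivalently, $\rho$ is the largest trace of a diagonal block of $G$.
The one step problem of \cite{THP}, in which $P_k$ is given,
corresponds to $T = 1$ with $P_k$ in place of $P_0$.  In that problem,
$\rho$ compares the prediction error of the filter with the noise in a
single reading.

The thresholds are
\[
\rho_0 = \frac{1 + \sqrt{5}}{2}, \qquad
\rho_s = \frac{2}{1+s} \quad (s \geq 1),
\]
and, for $0 < s < 1$, the positive root $\rho = \rho_s$ of
\begin{equation}
\label{eq:threshold}
2 (1 + 2\rho)^s = (1 + \rho)^s + (1 + \rho)^{2s}.
\end{equation}
Lemma \ref{lem:h} will show that there is exactly one such root.

\subsection{The $N$ Sensor Case}

We first remove the expectation from the problem, which leaves a matrix
inequality for each fixed arrival pattern.  We then prove two scalar
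inequalities, and use them to establish the matrix inequality in every
dimension.

\subsubsection{Reduction to Fixed Arrival Patterns}

In Lemmas \ref{lem:local} and \ref{lem:matrix}, the letters $i$ and $j$
denote packets, and each packet may have its own arrival probability.
We write $S \sm i$ for $S \sm \{i\}$ and $S \sm ij$ for $S \sm
\{i,j\}$.  In particular, $S \sm ii = S \sm i$.

\begin{lemma}
\label{lem:local}
Let $\Psi$ be a real function on the subsets of a finite set $V$.  For
$\ell \in [0,\infty)^V$, let $\bS$ contain each $i \in V$ independently
with probability $e^{-\ell_i}$.
\begin{enumerate}
\item[(a)] Suppose that $\Psi > 0$ and that, for every $S \subseteq V$,
\[
\Gamma^S = \big[ \Psi(S \sm i) \Psi(S \sm j) - \Psi(S) \Psi(S \sm ij)
\big]_{i,j \in S} \succeq 0.
\]
Then $\log \E{\Psi(\bS)}$ is concave in $\ell$.
\item[(b)] Suppose that, for every $S \subseteq V$,
\[
\big[ \Psi(S \sm i) + \Psi(S \sm j) - \Psi(S) - \Psi(S \sm ij)
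\big]_{i,j \in S} \succeq 0.
\]
Then $\E{\Psi(\bS)}$ is concave in $\ell$.
\end{enumerate}
\end{lemma}

\prf{
The expressions in brackets vanish if $i$ or $j$ lies outside $S$, so
both matrices may be indexed by $V$.  Define the operators $(D_i
\Psi)(S) = \Psi(S \sm i)$.  They commute, and $D_i^2 = D_i$ gives
$\exp(\ell_i (D_i - I)) = e^{-\ell_i} I + (1 - e^{-\ell_i}) D_i$.
Hence
\begin{equation}
\label{eq:semigroup}
\E{\Psi(\bS)} = \Big( \exp \Big( \sum_i \ell_i (D_i - I) \Big) \Psi
\Big)(V).
\end{equation}
The Hessian of \eqref{eq:semigroup} has entries $\E{((D_i - I)(D_j - I)
\Psi)(\bS)}$.  It is minus the expectation of the matrix in (b), which
proves (b).

For (a), let $m \geq 2$ and consider the homogeneous polynomial
\[
p_m(z_0, z) = \Big( \Big( z_0 I + \sum_i z_i D_i \Big)^m \Psi \Big)(V).
\]
Every monomial of degree $m$ has a positive coefficient.  A partial
derivative of order $m - 2$ is a positive multiple of
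\[
q(z_0, z) = \Big( \Big( z_0 I + \sum_i z_i D_i \Big)^2 \Psi \Big)(S),
\]
where $S$ consists of those $i$ for which no derivative in $z_i$ was
taken.  Completing the square yields
\[
\Psi(S) \, q(z_0, z) = \Big( z_0 \Psi(S) + \sum_i z_i \Psi(S \sm i)
\Big)^2 - z^* \Gamma^S z.
\]
Thus $q \leq 0$ on the hyperplane where the square vanishes, and $p_m$
is log-concave by Proposition \ref{prop:lorentz}.  As $m \ra \infty$,
the concave functions $\log p_m(1, \ell/m)$ converge to $\sum_i \ell_i
+ \log \E{\Psi(\bS)}$, by \eqref{eq:semigroup}.  This proves (a).
}

\subsubsection{Two Scalar Inequalities}

Fix $s \geq 0$ and put $c = (1+s)/2$.  For $x < 1$, define
\begin{equation}
\label{eq:phi}
\phi(x) = \int_0^1 (1 - ux)^{-s-1} du, \quad \mbox{so that} \quad
x \phi(x) = \frac{(1-x)^{-s} - 1}{s}.
\end{equation}
Here and below, quotients of this kind are interpreted as limits when
$s = 0$.  The function $\phi$ is increasing, with $\phi(0) = 1$ and
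$\phi'(0) = c$.  It is log-convex, being an average of log-convex
functions.  The thresholds arise from the function
\[
h(t) = \frac{1}{t} \left( 1 - \frac{\phi(-t)}{\phi(t^2)} \right),
\qquad 0 < t < 1,
\]
which tends to $c$ as $t \ra 0$.

\begin{lemma}
\label{lem:h}
If $0 \leq s < 1$, then $h$ is strictly increasing, $\rho_s$ is well
defined, and $\tau = \rho_s/(1 + \rho_s)$ satisfies $h(\tau) =
1/\rho_s$.  If $s \geq 1$, then $h(t) \leq c = 1/\rho_s$ for $0 < t <
\rho_s$.  In both cases, $1/\rho_s \geq c \geq 1/2$.
\end{lemma}

\prf{
Let $\chi(x) = \int_0^1 (1 - ux)^{s-1} du$, so that $x \chi(x) = (1 -
(1-x)^s)/s$.  We have
\[
\frac{\phi(-t)}{t \phi(t^2)}
= \frac{1 - (1+t)^{-s}}{(1-t^2)^{-s} - 1}
= \frac{1 - (1-t)^s}{1 - (1-t^2)^s} - 1,
\]
and therefore
\begin{equation}
\label{eq:h}
h(t) = 1 - \frac{\chi(t) - \chi(t^2)}{t \chi(t^2)}.
\end{equation}

Suppose that $0 \leq s < 1$.  Let $\pi$ be the beta density on $(0,1)$
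proportional to $u^{-s} (1-u)^s$.  Its $k$th moment is $(1-s)(2-s)
\cdots (k-s)/(k+1)!$, which is the $k$th Taylor coefficient of $\chi$.
Hence $\chi(x) = \int_0^1 \pi(u) (1 - ux)^{-1} du$, and \eqref{eq:h}
becomes
\[
1 - h(t) = \int_0^1 \frac{u(1-t)}{1 - ut} \cdot
\frac{\pi(u)}{(1 - ut^2) \chi(t^2)} \, du.
\]
The second factor is a probability density.  The substitution $y =
(1-t)u/(1-u)$ shows that $1 - h(t)$ is the mean of $y/(1+y)$ under the
density $\pi_t$ on $(0,\infty)$ proportional to
\[
\frac{y^{-s}}{(1 - t + y)(1 + (1+t) y)}.
\]
For $t < t'$, the ratio $\pi_{t'}/\pi_t$ is proportional to
\[
\frac{1 - t + y}{1 - t' + y} \cdot \frac{1 + (1+t) y}{1 + (1+t') y},
\]
which is strictly decreasing in $y$.  The mean of the strictly
increasing function $y/(1+y)$ is therefore smaller under $\pi_{t'}$,
so $h$ is strictly increasing, with values in $(c,1)$.

It follows that $h(t) = 1/t - 1$ has exactly one solution in $(0,1)$.
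By \eqref{eq:h}, this equation is equivalent to $t \chi(t) = 2 t^2
\chi(t^2)$.  On putting $t = \rho/(1+\rho)$, it becomes
\eqref{eq:threshold} when $s > 0$.  When $s = 0$, it becomes $(1 +
2\rho)^2 = (1 + \rho)^3$, that is, $\rho^2 = \rho + 1$.  This proves
the claims for $s < 1$.

Now let $s \geq 1$, $\delta = (s-1)/2$, and $0 < t < \rho_s$, so that
$t < 1$ and $\delta t < 1$.  By \eqref{eq:h}, we must show that
$\chi(t) \geq (1 - \delta t) \chi(t^2)$.  If $s \geq 2$, then
$\chi(t^2) \leq 1$, and Bernoulli's inequality gives $\chi(t) \geq 1 -
\delta t$.  If $1 \leq s < 2$, then $\chi(x) = 1 - \delta x - \sum_{k
\geq 2} \delta_k x^k$ with all $\delta_k \geq 0$.  Since $\chi(1) =
1/s$,
\[
\sum_{k \geq 2} \delta_k = \frac{\delta (2-s)}{s}
\leq \delta (1 - 2\delta) \leq \delta (1 - \delta t).
\]
Consequently, $\chi(t) \geq (1 - \delta t)(1 - \delta t^2) \geq (1 -
\delta t) \chi(t^2)$.
}

Next, put $a = 1/\rho_s$ and define, for $0 \leq t < \rho_s$,
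\[
\sigma(t) = t (1 - at), \qquad \psi(t) = \frac{\phi(-t)}{1 - at}.
\]
Since $a \geq 1/2$, we have $\sigma(t) \leq 1/2$.

\begin{lemma}
\label{lem:pair}
Let $t_1, t_2 \in [0, \rho_s)$ and $0 \leq X \leq \min \{ t_1 t_2,
\sqrt{\sigma(t_1) \sigma(t_2)} \}$.  Then $\phi(X) \leq \sqrt{\psi(t_1)
\psi(t_2)}$.
\end{lemma}

\prf{
The function $\log \psi$ is convex, vanishes at $0$, and has slope $a -
c \geq 0$ there.  Hence it is nondecreasing.  Put $t = \sqrt{t_1 t_2}
\leq (t_1 + t_2)/2$.  Then $\psi(t)^2 \leq \psi(t_1) \psi(t_2)$ and
$\sigma(t_1) \sigma(t_2) \leq \sigma(t)^2$.  It suffices to prove that
\[
\phi(X) \leq \psi(t) \quad \mbox{whenever} \quad
0 \leq X \leq \min \{ t^2, \sigma(t) \}.
\]
This is trivial for $t = 0$.  For $0 < t < 1$, the inequality
$\phi(t^2) \leq \psi(t)$ is equivalent to $h(t) \leq a$.  Lemma
\ref{lem:h} thus settles all cases except $s < 1$, $t > \tau$.

In that case, $\phi(\tau^2) = \psi(\tau) \leq \psi(t)$, so we may
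assume that $X > \tau^2$.  The Taylor coefficients $\phi_k$ of $\phi$
are positive and satisfy $\phi_{k+1} = \phi_k (s + 1 + k)/(k+2)$.  The
$k$th coefficient of $(1-x) \phi'(x)$ is therefore
\[
(k+1) \phi_{k+1} - k \phi_k
= \Big( s + \frac{1-s}{k+2} \Big) \phi_k \leq c \phi_k.
\]
With $g = \log \phi$, this gives $g'(x) \leq c/(1-x)$ on $[0,1)$, while
convexity gives $g(x) \geq cx$.  Hence $x g'(x) \leq 2 g(x)$ on
$(0,1/2]$, and $g(x)/x^2$ is nonincreasing there.

Moreover, $a \tau = 1 - \tau = 1/(1 + \rho_s) \geq 1/3$.  It follows
that $\sigma(\tau) = \tau^2$, and that $\sigma(u)^2/u = u (1 - au)^2$
is nonincreasing on $[\tau, \rho_s)$.  Since $\tau^2 < X \leq \sigma(t)
\leq 1/2$, we obtain
\[
g(X) \leq \frac{\sigma(t)^2}{\sigma(\tau)^2} \, g(\tau^2)
\leq \frac{t}{\tau} \log \psi(\tau) \leq \log \psi(t).
\]
The last step uses the convexity of $\log \psi$ and $\psi(0) = 1$.
}

\subsubsection{Vector-valued Measurements, Different Covariances}

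For $i, j \in S$, define
\begin{equation}
\label{eq:M}
\Theta_{ij} = \frac{\Delta(S) \Delta(S \sm ij)}
{\Delta(S \sm i) \Delta(S \sm j)}, \qquad
M_{ij} = \frac{1 - \Theta_{ij}^s}{s}.
\end{equation}
When $s = 0$, we have $M_{ij} = -\log \Theta_{ij}$.  In that case,
$M_{ii}/2$ is the information about the state that packet $i$ adds to
the rest of $S$, and $-M_{ij}/2$ is the mutual information between
packets $i \neq j$ given the rest of $S$.  The next lemma is the main
step of the argument.

\begin{lemma}
\label{lem:matrix}
Let $G \succeq 0$ be any real block matrix whose diagonal blocks have
trace at most $\rho_s$, and let $\Delta(S) = 1/\det(I + G_S)$.  Then $M
\succeq 0$ for every set $S$ of blocks.
\end{lemma}

\prf{
We may take $G = G_S$.  By scaling and continuity, we may assume that
$\tr G_{ii} < \rho_s$ for all $i$.  Put $B = (I + G)^{-1}$, so that $0
\prec B \preceq I$.  An orthogonal change of basis within each block
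affects neither $\Delta$ nor the traces, so we may also assume that
each block $B_{ii}$ is diagonal.

Let $p$ and $q$ index scalar rows, and write $p \in i$ when row $p$
belongs to block $i$.  Put $b_p = B_{pp}$ and, for $i \neq j$,
\[
t_i = \sum_{p \in i} \frac{1 - b_p}{b_p}, \qquad
X_{ij} = \sum_{p \in i, \, q \in j} \frac{B_{pq}^2}{b_p b_q}, \qquad
Y_{ij} = \sum_{p \in i, \, q \in j} \frac{B_{pq}^2}{b_p^2}.
\]
Since $I - B \succeq 0$, we have $B_{pq}^2 \leq (1 - b_p)(1 - b_q)$ for
$p \neq q$.  This and the Cauchy--Schwarz inequality give,
respectively,
\begin{equation}
\label{eq:X}
X_{ij} \leq t_i t_j, \qquad X_{ij} \leq \sqrt{Y_{ij} Y_{ji}}.
\end{equation}

We now bound the row sums of $Y$.  Let $\eta_p = (BGB)_{pp}/b_p^2 \geq
0$.  The identity $BGB = B - B^2$ yields
\[
\sum_{p \in i} \eta_p = t_i - \sum_{j \neq i} Y_{ij}.
\]
Since $GB = I - B$, the Cauchy--Schwarz inequality for the form defined
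by $G$ shows that $(1 - b_p)^2 \leq G_{pp} (BGB)_{pp}$.  Therefore
\[
t_i^2 \leq \Big( \sum_{p \in i} \sqrt{G_{pp} \eta_p} \Big)^2
\leq (\tr G_{ii}) \Big( t_i - \sum_{j \neq i} Y_{ij} \Big).
\]
It follows that $t_i < \rho_s$ and
\begin{equation}
\label{eq:rowsum}
\sum_{j \neq i} Y_{ij} \leq \sigma(t_i),
\end{equation}
regardless of the number of blocks.  By \eqref{eq:X} and
\eqref{eq:rowsum}, we have $X_{ij} \leq 1/2$, and Lemma \ref{lem:pair}
applies to $t_i$, $t_j$, and $X_{ij}$.  Thus
\begin{equation}
\label{eq:offdiag}
X_{ij} \phi(X_{ij}) \leq
\sqrt{\psi(t_i) Y_{ij}} \, \sqrt{\psi(t_j) Y_{ji}}.
\end{equation}

It remains to relate these quantities to $M$.  Jacobi's identity for
complementary minors \cite{Horn} states that $\Delta(S)/\Delta(S \sm U)
= \det B_U$ for $U \subseteq S$.  Hence
\[
\Theta_{ii} = \prod_{p \in i} b_p \leq \frac{1}{1 + t_i}, \qquad
\Theta_{ij} = \frac{\det B_{ii} \det B_{jj}}{\det B_{\{i,j\}}}
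= \frac{1}{\det (I - K K^*)} \quad (i \neq j),
\]
where $K = B_{ii}^{-1/2} B_{ij} B_{jj}^{-1/2}$.  Since $\tr K K^* =
X_{ij} < 1$, we have $1 \leq \Theta_{ij} \leq 1/(1 - X_{ij})$.  By
\eqref{eq:phi},
\[
M_{ii} \geq t_i \phi(-t_i) = \psi(t_i) \sigma(t_i), \qquad
|M_{ij}| \leq X_{ij} \phi(X_{ij}) \quad (i \neq j).
\]
For any real vector $z$, the inequalities \eqref{eq:offdiag}, $2uv \leq
u^2 + v^2$, and \eqref{eq:rowsum} now give
\[
\sum_i \sum_{j \neq i} |z_i z_j M_{ij}|
\leq \sum_i z_i^2 \psi(t_i) \sum_{j \neq i} Y_{ij}
\leq \sum_i z_i^2 \psi(t_i) \sigma(t_i)
\leq \sum_i z_i^2 M_{ii}.
\]
Hence $z^* M z \geq 0$.
}

\begin{theorem}
\label{thm:main}
Let $s \geq 0$ and suppose that $\rho \leq \rho_s$.  Then, for any
plant, any sensors, and any horizon, $J_{s,T}$ is concave in $\ell \in
[0,\infty)^N$ and nondecreasing in each $\ell_i$.
\end{theorem}

\prf{
For $s > 0$, take $\Psi = \Delta^s$.  Then $\Gamma^S_{ij} = s \Psi(S
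\sm i) M_{ij} \Psi(S \sm j)$, so $\Gamma^S \succeq 0$ by Lemma
\ref{lem:matrix}.  For $s = 0$, take $\Psi = \log \Delta$, for which
the matrix in Lemma \ref{lem:local}(b) is $M$.  In either case, Lemma
\ref{lem:local} gives concavity in the $NT$ parameters of the
individual packets.  We then restrict to the subspace on which the
packets of each sensor share a parameter.  Monotonicity holds because
removing a packet cannot decrease $\Delta$.
}

In the next corollary, a \emph{graph} is finite and connected, and its
edges are segments of positive length.  The sensors are at vertices, a
station may be anywhere on an edge, and distance is measured along
shortest paths.

\begin{corollary}
\label{cor:node}
Suppose that $\rho \leq \rho_s$ and that each $f_i$ is nonincreasing
and log-convex.
\begin{enumerate}
\item[(a)] For collinear sensors, $J_{s,T}$ is concave between adjacent
sensors, and some sensor position is an optimal location.
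\item[(b)] On a graph, $J_{s,T}$ is concave along every edge, and some
vertex is an optimal location.  If a given number of stations feed one
filter, and each sensor transmits to its nearest station, then some
optimal placement has all stations at vertices.
\end{enumerate}
\end{corollary}

\prf{
Move one station along an edge, keeping any others fixed.  The distance
$d_i$ from sensor $i$ to its nearest station is a minimum of affine
functions of the position, and so is concave.  Since $-\log f_i$ is
concave and nondecreasing, $\ell_i$ is concave as well.  By Theorem
\ref{thm:main}, so is $J_{s,T}$.  The station can therefore be moved to
an end of the edge without increasing the cost, and doing this for each
station in turn proves (b).  For (a), projecting the station onto the
convex hull of the sensors increases no distance, and this hull is a
path whose vertices are the sensor positions.
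}

When the sensors share a scalar output, we obtain a result for the
criterion of \cite{THP}.  That paper treats $N = 2$ with a common
convex $f$ and no bound on $\rho$.

\begin{corollary}
\label{cor:loewner}
Consider $N$ collinear sensors with $C_i = C \in \R^{1 \times n}$ and
nonincreasing log-convex $f_i$.  Suppose that $R_i \geq C P_k C^*$ for
all $i$.  Then $\E{P_{k+1} | P_k}$ is minimized in the Loewner order at
a sensor position, which may depend on $P_k$.
\end{corollary}

\prf{
We may assume that $\nu = C P_k C^* > 0$.  For the one step problem
with prior $P_k$, we have $\rho \leq 1 = \rho_1$ and $\Delta = (1 + \nu
\sum_{i \in \omega_k} R_i^{-1})^{-1}$.  The matrix inversion lemma
gives
\[
\E{P_{k+1} | P_k} = A P_k A^* + Q
- \frac{1 - e^{J_{1,1}}}{\nu} \, A P_k C^* C P_k A^*.
\]
Now apply Corollary \ref{cor:node}(a) with $s = 1$.
}

\subsubsection{Sharpness of the Threshold}

\begin{theorem}
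\label{thm:sharp}
Let $s \geq 0$ and $\rho > \rho_s$.  There is a collinear network with
signal-to-noise ratio $\rho$, $n = 2$, scalar outputs, and $f_i(d) =
e^{-d}$, in which no sensor position minimizes $J_{s,T}$, for any $T$.
In particular, $J_{s,T}$ is not concave in $\ell$.  If $s \leq 1$, four
sensors suffice.
\end{theorem}

\prf{
Consider first a cluster of $m + 1 \geq 2$ sensors at one point, each
of which observes the same standard Gaussian scalar with noise variance
$1/\rho$.  Here $\Delta(S) = 1/(1 + |S| \rho)$.  Let $u(d)$ be the one
step cost when the station is at distance $d$.  By
\eqref{eq:semigroup}, $u''(0)$ equals $-\sum_{i,j} \Gamma^V_{ij}/(s
\Delta(V)^{2s})$ if $s > 0$, where $\Psi = \Delta^s$, and $-\sum_{i,j}
M_{ij}$ if $s = 0$.  By symmetry, it is in both cases a negative
multiple of a row sum of the matrix \eqref{eq:M} for $S = V$.

Put $t = \rho/(1 + m\rho)$.  Then $\Theta_{ii} = 1/(1+t)$ and
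$\Theta_{ij} = 1/(1 - t^2)$ for $i \neq j$, so this row sum is
\[
t \phi(-t) - m t^2 \phi(t^2)
= t^2 \phi(t^2) \big( 1/\rho - h(t) \big).
\]
If $s < 1$, take $m = 1$.  Then $t > \tau$, and $h(t) > 1/\rho_s >
1/\rho$ by Lemma \ref{lem:h}.  If $s = 1$, then $h = 1$ by
\eqref{eq:h}, and $m = 1$ again gives $h(t) > 1/\rho$.  If $s > 1$,
then $h(t) \ra c = 1/\rho_s$ as $m \ra \infty$, so the same inequality
holds for large $m$.  In all cases $u''(0) > 0$, and hence $u$ is
strictly convex on some interval $[0,L]$.

Now take $A = 0$ and $P_0 = Q = I \in \R^{2 \times 2}$.  Place one such
cluster at $0$ to observe the first coordinate, and another at $L$ to
observe the second.  Different coordinates and times are independent,
so a station at $d \in [0,L]$ has cost
\[
J_{s,T} = T \big( u(d) + u(L - d) \big).
\]
This is strictly smaller at $L/2$ than at $0$ or $L$.  Finally, $\ell$
is affine in $d$, so the cost is not concave in $\ell$.
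}

The inequalities are strict, so the sensors in each cluster may be
moved slightly to distinct positions.

\subsubsection{An Example}

Let $n = 1$, $A = P_k = C_i = R_i = 1$, and $f_i(d) = e^{-d}$.  Place
two sensors at $0$ and a third at $1$.  For a station at $d \in [0,1]$,
\begin{eqnarray*}
\E{P_{k+1} | P_k} - Q & = & \E{\frac{1}{1 + |\omega_k|}}
\ = \ \int_0^1 \prod_{i=1}^3 (1 - \lambda_i u) \, du \\
& = & 1 - e^{-d} + \frac{e^{-2d}}{3}
+ \frac{1}{e} \Big( \frac{2}{3} - \frac{e^d}{2} - \frac{e^{-d}}{4} \Big).
\end{eqnarray*}
The second derivative at $d = 0$ is $1/3 - 3/(4e) > 0$.  Thus the
piecewise concavity suggested in \cite{THP} already fails for three
sensors.  Nevertheless, $\rho = 1 = \rho_1$, so by Corollary
\ref{cor:node} the \emph{logarithm} of this function is concave, and
the minimum is at a sensor.

The golden ratio can also be seen directly.  For $s = 0$, the cluster
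of two sensors in the proof of Theorem \ref{thm:sharp} has
\[
u(d) = -2 e^{-d} (1 - e^{-d}) \log (1 + \rho) - e^{-2d} \log (1 + 2\rho).
\]
Hence $u''(0) = 2 \log \big( (1+\rho)^3/(1+2\rho)^2 \big)$, which is
positive exactly when $\rho^2 > \rho + 1$.  Theorem \ref{thm:main} says
that no network, however large, loses concavity before this one does.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{General Cases}
\label{sec:general}

\subsection{Other Criteria and Loss Models}

One might hope that a smaller bound on $\rho$ would allow other
criteria or other loss models.  The following result rules this out for
every criterion that prefers a round error ellipse to elongated ones of
the same area, including the trace and the largest eigenvalue.

\begin{proposition}
\label{prop:other}
Fix $\varepsilon > 0$, and consider collinear networks with $n = 2$, $T
= 1$, $\rho \leq \varepsilon$, and $f_i = f$.
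\begin{enumerate}
\item[(a)] Let $f(d) = e^{-d}$.  Let $\Phi$ be a continuous function on
positive definite matrices such that, for some $L > 0$, both
$\diag(e^L, e^{-L})$ and $\diag(e^{-L}, e^L)$ have larger values than
$I$.  Then there is such a network in which no sensor position
minimizes $\E{\Phi(P_{0|0})}$.  For the trace of $P_{0|0}$, or of
$P_1$, the best sensor position can be worse than the optimum by an
arbitrarily large factor.
\item[(b)] Let $f$ be continuous and let $s \geq 0$.  If $J_{s,1}$ is
concave between adjacent sensors in every such network, then $f$ is
log-convex.
\end{enumerate}
\end{proposition}

\prf{
Take $P_0 = \kappa I$.  Place $m$ sensors at $-L$ to observe the first
coordinate and $m$ sensors at $L$ to observe the second, each with
noise variance $m f(L)$.  For fixed $\kappa$ and large $m$, we have
$\rho \leq \varepsilon$, and $P_{0|0}$ stays in a fixed compact set of
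positive definite matrices.  For a station at $d \in [-L,L]$, the law
of large numbers shows that, as $m \ra \infty$,
\[
P_{0|0}^{-1} \ra \kappa^{-1} I +
\diag \big( f(L+d), f(L-d) \big) / f(L)
\]
in probability.  Expectations of continuous functions converge
accordingly.  We then let $\kappa \ra \infty$.

In (a), the limit of $\E{\Phi(P_{0|0})}$ is $\Phi(\diag(e^d, e^{-d}))$,
which is smaller at $d = 0$ than at $d = \pm L$.  For the trace, the
ratio is $\cosh L$, and $L$ is arbitrary.  To obtain the statement for
$P_1$, take $A = I$ and $Q$ small.

In (b), the limit of $J_{s,1} + 2 \log \kappa$ is
\[
2 \log f(L) - \log f(L+d) - \log f(L-d).
\]
This function of $d$ is even, concave, and zero at $0$, so it is
nonpositive.  As $L$ is arbitrary, $\log f$ is midpoint convex, and
hence convex.
}

\subsection{Steady State}
\label{sec:steady}

Let the system be time-invariant, and suppose that $A$ has no
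eigenvalue of modulus one.  Define
\[
\bar\Sigma = \frac{1}{2\pi} \int_{|z| = 1}
(zI - A)^{-1} Q \big( (zI - A)^{-1} \big)^* \, |dz|, \qquad
\bar\rho = \max_i \ \tr (H_i \bar\Sigma).
\]
For a stable plant, $\bar\Sigma$ is the stationary covariance.  For an
unstable plant, $\Sigma_k$ is unbounded, but $\bar\Sigma$ is still
finite.

\begin{proposition}
\label{prop:steady}
In this setting, let $\bar\rho \leq \rho_s$.  Suppose either that $A$
is stable, or that $s = 0$ and the plant is observable from the $N$
sensors together.  Then $\bar J_s = \lim_{T \ra \infty} J_{s,T}/T$
exists and is concave and nondecreasing in $\ell$.  For nonincreasing
log-convex $f_i$, the conclusions of Corollary \ref{cor:node} hold for
$\bar J_s$.  The constant $\rho_s$ cannot be increased.
\end{proposition}

\prf{
The inverse covariance $\Lambda$ of $(x_0, \dots, x_T)$ is the matrix
of the form
\[
x_0^* P_0^{-1} x_0 +
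\sum_{k=0}^{T-1} (x_{k+1} - A x_k)^* Q^{-1} (x_{k+1} - A x_k),
\]
and $\log \det \Lambda = -\log \det P_0 - T \log \det Q$.  Let $W$ be
block diagonal, with block $\sum_{i \in \omega_k} H_i$ at each time $k
< T$ and block $0$ at time $T$.  Then $\Delta(S) = \det \Lambda / \det
(\Lambda + W)$.  Let $\Lambda^\circ$ and $W^\circ$ be the principal
submatrices for the times $1, \dots, T-1$.  Conditioning successively
on $x_T$ and $x_0$ gives
\begin{equation}
\label{eq:bridge}
\Delta(S) = \frac{\det \Lambda}{\det (\Lambda^\circ + W^\circ)}
\cdot \det P_T \cdot \det \Cov(x_0 \,|\, x_T, y_S).
\end{equation}

The last covariance lies between $(P_0^{-1} + A^* Q^{-1} A + \sum_i
H_i)^{-1}$ and $P_0$.  Also $P_T \succeq Q$, and if $A$ is stable, then
$P_T \preceq \Sigma_T$ is bounded.  In the observable case, $P_k$ is
bounded by a constant whenever all packets at the $n$ preceding times
have arrived, since a least squares estimate based on those packets
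alone has a fixed error covariance.  Let $\zeta$ be the time from the
last such $k \leq T$ to $T$, with $\zeta = T$ if there is none.  From
$\|P_{k+1}\| \leq \|A\|^2 \|P_k\| + \|Q\|$ we get $\log \det P_T = O(1
+ \zeta)$.  Comparison with a geometric random variable gives
$\E{\zeta} \leq n / \prod_i \lambda_i^n$.  Under either hypothesis,
\eqref{eq:bridge} therefore yields, for each fixed $\ell$,
\[
J_{s,T} = -T \log \det Q + F_{T-1} + O(1),
\]
where $F_{T-1}$ is defined by \eqref{eq:cost} with $1/\det
(\Lambda^\circ + W^\circ)$ in place of $\Delta$.

The matrix $\Lambda^\circ$ is a finite section of the block Toeplitz
operator $\mathcal{L}$, acting on square summable two-sided sequences,
whose symbol is $(zI - A)^* Q^{-1} (zI - A)$.  This operator is
positive and invertible, and the diagonal blocks of its inverse equal
$\bar\Sigma$.  Now $v^* (\Lambda^\circ)^{-1} v$ is the supremum of $2
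v^* x - x^* \mathcal{L} x$ over sequences $x$ supported on $\{1, \dots,
T-1\}$.  Removing the constraint on the support shows that the diagonal
blocks of $(\Lambda^\circ)^{-1}$ are at most $\bar\Sigma$.  Thus $\det
\Lambda^\circ / \det (\Lambda^\circ + W^\circ)$ is the ratio
\eqref{eq:Delta} for a Gaussian signal with covariance
$(\Lambda^\circ)^{-1}$ and signal-to-noise ratio at most $\bar\rho$.
By Lemmas \ref{lem:local} and \ref{lem:matrix}, $F_{T-1}$ is concave in
$\ell$.

Fischer's determinant inequality \cite{Horn}, together with the
independence of arrivals at different times, gives $F_{m + m'} \geq F_m
+ F_{m'}$.  Hence $F_m/m$ converges, and its limit is finite because
$J_{s,T} \leq 0$.  Concavity and monotonicity pass to the limit, and
they are all that the proof of Corollary \ref{cor:node} requires.
Finally, in the network of Theorem \ref{thm:sharp}, we have $\bar\rho =
\rho$ and $\bar J_s = J_{s,1}$.
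}

\subsection{Sensors in the Plane}

Theorem \ref{thm:main} does not refer to geometry.  It relates our
problem, for any loss model and any set of admissible locations, to the
classical problem of minimizing a weighted sum of link costs.

\begin{proposition}
\label{prop:weber}
Let $\rho \leq \rho_s$, and suppose that the location $\xi^\star$
minimizes $J_{s,T}$ over some set of admissible locations.  There are
weights $\mu_i \geq 0$ such that $\xi^\star$ minimizes $Z(\xi) = \sum_i
\mu_i \ell_i(\xi)$ over this set, and every other minimizer of $Z$ is
also optimal for $J_{s,T}$.
\end{proposition}

\prf{
Let $\mu$ be the gradient of $J_{s,T}$ at $\ell(\xi^\star)$.  By
Theorem \ref{thm:main}, $\mu \geq 0$ and $0 \leq J_{s,T}(\xi) -
J_{s,T}(\xi^\star) \leq Z(\xi) - Z(\xi^\star)$ for all admissible
$\xi$.
}

\begin{corollary}
\label{cor:plane}
Let the sensors and the station lie in the Euclidean plane, and let
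$\rho \leq \rho_s$.  Suppose that each $f_i$ is continuous and
nonincreasing, and that $\log f_i(d)$ is a convex function of $\log d$
for $d \geq d_0 > 0$.  Then some location that minimizes $J_{s,T}$ lies
within distance $d_0$ of a sensor.
\end{corollary}

\prf{
By continuity and projection, there is an optimal location $\xi^\star$
in the convex hull of the sensors.  Let $U$ be the open set of points
farther than $d_0$ from every sensor, and suppose that $\xi^\star \in
U$.  The logarithm of the distance to a sensor is harmonic on $U$, so
each $\ell_i$ is superharmonic there.  So is the function $Z$ of
Proposition \ref{prop:weber}.  By the minimum principle, $Z$ is
constant on the component of $U$ that contains $\xi^\star$.  Any
boundary point of this component lies outside $U$ and minimizes $Z$,
and is therefore optimal.
}

For instance, if $f_i(d) = \min \{ 1, (d_0/d)^\alpha \}$ with $\alpha >
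0$, and $\rho \leq \rho_s$, then some optimal station has a lossless
link to a sensor.  This is a planar counterpart of wiring the station
to a sensor.  The model $e^{-d}$, for which \cite{THP} reports an
interior local minimum in a triangle, does not satisfy the hypothesis
of Corollary \ref{cor:plane}.

\subsection{Above the Threshold}

When $\rho > \rho_s$, a vertex need not be optimal.  In contrast with
the trace, however, the loss is bounded in terms of $\rho$.  We state
the bound for the cost per coordinate, $\exp(J_{s,T}/(nT))$, which
scales like an error variance.

\begin{corollary}
\label{cor:approx}
Let $\rho > \rho_s$, and let each $f_i$ be nonincreasing and
log-convex.  On a line, some sensor position minimizes
$\exp(J_{s,T}/(nT))$ to within a factor $\rho/\rho_s$.  On a graph,
some vertex does.
\end{corollary}

\prf{
Multiply every $R_i$ by $\rho/\rho_s$, and let $J'$ be the resulting
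cost.  This multiplies $G$ by $\rho_s/\rho$.  Since $G$ has rank at
most $nT$,
\[
J_{s,T} \leq J' \leq J_{s,T} + nT \log (\rho/\rho_s)
\]
at every location.  Apply Corollary \ref{cor:node} to $J'$.
}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

We studied where to run a Kalman filter that is fed by heterogeneous
sensors over independent lossy links.  For each determinant criterion
of order $s \geq 0$, we found the largest signal-to-noise ratio per
packet that guarantees concavity of the cost in the logarithms of the
arrival probabilities.  The same number is the exact threshold up to
which a sensor position is always optimal for collinear networks with
nonincreasing log-convex arrival probabilities, over any horizon.  For
the mean square error with general sensors, no positive threshold
exists.  Our proofs rely on independent losses, and we do not know
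whether similar thresholds hold for bursty or spatially correlated
links.

\begin{thebibliography}{10}

\bibitem{ALOV}
N.~Anari, K.~Liu, S.~Oveis Gharan, and C.~Vinzant.
\newblock Log-concave polynomials III: Mason's ultra-log-concavity
  conjecture for independent sets of matroids.
\newblock arXiv:1811.01600, 2018.

\bibitem{Berman}
O.~Berman, R.C. Larson, and S.S. Chiu.
\newblock Optimal server location on a network operating as an M/G/1
  queue.
\newblock {\em Operations Research}, 33:746--771, 1985.

\bibitem{BH}
P.~Br\"and\'en and J.~Huh.
\newblock Lorentzian polynomials.
\newblock {\em Annals of Mathematics}, 192:821--891, 2020.

\bibitem{Gurvits}
L.~Gurvits and A.~Samorodnitsky.
\newblock A deterministic algorithm for approximating the mixed
  discriminant and mixed volume, and a combinatorial corollary.
\newblock {\em Discrete and Computational Geometry}, 27:531--550, 2002.

\bibitem{Hakimi}
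S.L. Hakimi.
\newblock Optimum locations of switching centers and the absolute
  centers and medians of a graph.
\newblock {\em Operations Research}, 12:450--459, 1964.

\bibitem{Horn}
R.A. Horn and C.R. Johnson.
\newblock {\em Matrix Analysis}.
\newblock Cambridge University Press, second edition, 2013.

\bibitem{Joshi}
S.~Joshi and S.~Boyd.
\newblock Sensor selection via convex optimization.
\newblock {\em IEEE Transactions on Signal Processing}, 57:451--462, 2009.

\bibitem{Leong}
A.S. Leong and D.E. Quevedo.
\newblock Kalman filtering with relays over wireless fading channels.
\newblock arXiv:1505.04885, 2015.

\bibitem{Levy}
J.~Levy.
\newblock An extended theorem for location on a network.
\newblock {\em Operational Research Quarterly}, 18:433--442, 1967.

\bibitem{Liu}
X.~Liu and A.~Goldsmith.
\newblock Kalman filtering with partial observation losses.
\newblock {\em Proceedings of the IEEE Conference on Decision and
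  Control}, pages 4180--4186, 2004.

\bibitem{Marelli}
D.~Marelli, T.~Sui, E.~Rohr, and M.~Fu.
\newblock Stability of Kalman filtering with a random measurement
  equation: Application to sensor scheduling with intermittent
  observations.
\newblock arXiv:1806.08098, 2018.

\bibitem{Kumar}
C.L. Robinson and P.R. Kumar.
\newblock Control over networks of lossy links.
\newblock {\em IEEE Conference on Computer Communications}, 2007.

\bibitem{Sinopoli}
B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.I. Jordan, and
  S.S. Sastry.
\newblock Kalman filtering with intermittent observations.
\newblock {\em IEEE Transactions on Automatic Control}, 49:1453--1464, 2004.

\bibitem{THP}
U.~Topcu, K.~Hsu, and K.~Poolla.
\newblock On base station localization for state estimation over lossy
  networks.
\newblock arXiv:0809.4089, 2008.

\bibitem{Tzoumas}
V.~Tzoumas, A.~Jadbabaie, and G.J. Pappas.
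\newblock Near-optimal sensor scheduling for batch state estimation:
  Complexity, algorithms, and limits.
\newblock arXiv:1608.07533, 2016.

\end{thebibliography}

\end{document}
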